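# How the limit of the forward-backward-forward differential equation depends on the initial point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how the zero selected by the forward-backward-forward dynamical system of Banert and Boţ depends on the initial point. We show that the weak limit is always a norm-continuous function of the initial point, and we determine its worst-case modulus of continuity. If the derivative of the single-valued operator has modulus $\omega$, then uniform continuity on bounded sets is guaranteed if and only if $\int_0^1 r\,\omega(r)^{-2}dr=+\infty$. Thus a Lipschitz derivative suffices and a Hölder one does not. The same criterion holds for Tseng's algorithm. For the minimization of the sum of a convex and a smooth convex function, we prove that the optimal modulus of the continuous system is $1/\log(1/\delta)$.

## 1 Introduction

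Let $\mathcal H$ be a real Hilbert space, $A:\mathcal H\rightrightarrows\mathcal H$ maximally monotone, and $B:\mathcal H\to\mathcal H$ monotone and $\frac1\beta$-Lipschitz continuous, with $\operatorname{Zer}(A+B)\neq\emptyset$. For $\gamma\in(0,\beta)$ we consider the system

$$
\begin{cases}
z(t)=J_{\gamma A}\big(x(t)-\gamma Bx(t)\big),\\
\dot x(t)=z(t)-x(t)+\gamma Bx(t)-\gamma Bz(t),\\
x(0)=x_0.
\end{cases}\tag{1}
$$

Banert and Boţ [4] introduced it as the continuous counterpart of Tseng's algorithm [11]. They proved that $x(t)$ converges weakly to a zero of $A+B$, which we denote by $\Pi(x_0)$. Our question is whether nearby initial points select nearby zeros.

For the semigroups of Crandall and Pazy [9] and for forward-backward dynamics [1, 6] the answer is immediate, since the flow is nonexpansive and so is its limit. For (1), the Lipschitz estimate in [4] allows two trajectories to separate like $\mathrm e^{\sqrt6t}$, which says nothing about their limits. Later work on (1), such as [7, 8], deals with the convergence of individual trajectories.

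The closest results we know concern discrete methods. Gorbunov, Loizou and Gidel [10] showed that one step of the extragradient method can be expansive. Zhang, Yang, Karbasi and He [15] bounded the deviation between two averaged extragradient runs, but as the number of steps grows their bound deteriorates to the diameter of the domain. Exponential sensitivity to the initial point was proved for Nesterov's method by Attia and Koren [2], and for mirror descent in [12]. From [2] we borrow the idea of chaining amplifying devices of increasing size. Our devices are different, since (1) has no momentum.

In the first part of the paper we prove that $\Pi$ is always continuous. Suppose further that the derivative of $B$ has modulus $\omega$, that $x_0$ is within distance $R$ of a zero, and that an initial distance $\delta$ leads to a final distance $\delta'$. We show that

$$\int_\delta^{\delta'}\frac{r\,dr}{\omega(r)^2}\le CR^2,$$

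and that this is optimal up to the constant, for every $\omega$ and every $\gamma\in(0,\beta)$. For example, if $\omega(r)=r\log^a(1/r)$ near $0$, with $a\ge0$, then uniform continuity on bounded sets is guaranteed exactly for $a\le\frac12$. The same integral occurs in the criterion of Watanabe and Yamada [13] for pathwise uniqueness of multidimensional stochastic differential equations.

In the last part we turn to the minimization of $f+h$, where $f$ is convex and $h$ is convex with Lipschitz continuous gradient. There the worst-case value of $\delta'$ is of the exact order $R/\log(R/\delta)$.

## 2 Preliminaries

Put $\ell:=\gamma/\beta\in(0,1)$. After replacing $(A,B)$ by $(\gamma A,\gamma B)$, we assume throughout that **$\gamma=1$ and $B$ is $\ell$-Lipschitz continuous**. Constants $C,C_0,C_1,\dots$ depend only on $\ell$, and $\kappa:=\ell/4$. Along a trajectory we write

$$e:=x-z,\qquad b:=Bx-Bz,\qquad v:=e-b=-\dot x.$$

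By [4, Lemmas 2, 4 and 10], the vector field of (1) is $\sqrt6$-Lipschitz continuous, the distance from $x(t)$ to each zero is nonincreasing, and

$$v\in(A+B)z,\qquad \int_0^\infty\|e\|^2dt\le\frac{R^2}{2(1-\ell)}\quad\text{if }\operatorname{dist}(x_0,\operatorname{Zer}(A+B))\le R.\tag{2}$$

**Definition 1.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(r)/r$ is nonincreasing. We say that $B$ is *of class $\omega$* if

$$\|B(x+p)-Bx-B(y+p)+By\|\le2\ell\,\omega(\|x-y\|)\,\|p\|\qquad\text{for all }x\ne y\text{ and all }p.$$

For differentiable $B$ this means $\|DB(x)-DB(y)\|\le2\ell\,\omega(\|x-y\|)$. Every $\ell$-Lipschitz operator is of class $\omega\equiv1$.

Besides standard convex analysis [5], we use the following extension theorem from [3]. Let $\phi$ be a real function and $g$ a vector field on a set $E\subseteq\mathbb R^m$, and suppose that

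$$\phi(X)-\phi(Y)-\langle g(Y),X-Y\rangle\ge\tfrac1{2\kappa}\|g(X)-g(Y)\|^2\qquad\forall X,Y\in E.\tag{3}$$

Then $\phi$ has a convex extension to $\mathbb R^m$ whose gradient is $\kappa$-Lipschitz continuous and equals $g$ on $E$.

## 3 Continuous dependence on the initial point

Let $x$ and $\tilde x$ be trajectories with $x_0\neq\tilde x_0$. We write $\Delta v:=v-\tilde v$, and similarly for the other quantities. Put $D:=\|\Delta x\|$, which never vanishes.

**Lemma 1.** *The following statements hold.*

(a) $\frac{d}{dt}D^2\le\|b\|^2+\|\tilde b\|^2$.

(b) *If $B$ is of class $\omega$, then* $\frac d{dt}D^2\le\frac{2\ell^2}{1-\ell}\,\omega(D)^2\|e\|^2$.

*Proof.* By (2) and monotonicity,

$$\tfrac12\tfrac d{dt}D^2=-\langle\Delta v,\Delta z+\Delta e\rangle\le-\langle\Delta v,\Delta e\rangle.$$

Since $\Delta e=\Delta v+\Delta b$, the right-hand side is at most $\frac14\|\Delta b\|^2$, which gives (a). For (b), write

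$$\Delta b=\big[Bx-B(x-e)-B\tilde x+B(\tilde x-e)\big]+\big[B(\tilde x-\tilde e)-B(\tilde x-e)\big].$$

It follows that

$$\|\Delta b\|\le2\ell\,\omega(D)\|e\|+\ell\|\Delta e\|.\tag{4}$$

Therefore

$$-\langle\Delta v,\Delta e\rangle\le-(1-\ell)\|\Delta e\|^2+2\ell\,\omega(D)\|e\|\|\Delta e\|\le\frac{\ell^2}{1-\ell}\omega(D)^2\|e\|^2.\qquad\square$$

**Theorem 1.** (a) *For fixed $x_0$, we have $\sup_{t\ge0}D(t)\to0$ as $\tilde x_0\to x_0$. In particular, $\Pi$ is a norm-continuous retraction onto $\operatorname{Zer}(A+B)$.*

(b) *Let $B$ be of class $\omega$ and $\operatorname{dist}(x_0,\operatorname{Zer}(A+B))\le R$. Let $\delta=D(0)$, and let $\delta'$ be either $D(t)$ for some $t\geq0$ or $\|\Pi(x_0)-\Pi(\tilde x_0)\|$. Then*

$$\int_\delta^{\delta'}\frac{r\,dr}{\omega(r)^2}\le\frac{\ell^2R^2}{2(1-\ell)^2}.\tag{5}$$

*Proof.* By weak lower semicontinuity of the norm, $\|\Pi(x_0)-\Pi(\tilde x_0)\|\le\liminf_{t\to\infty}D(t)$. Use Grönwall's inequality on $[0,T]$, and Lemma 1(b) with $\omega\equiv1$ afterwards. This gives

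$$\sup_tD(t)^2\le\mathrm e^{2\sqrt6T}D(0)^2+\frac{2\ell^2}{1-\ell}\int_T^\infty\|e\|^2dt.$$

The last term does not depend on $\tilde x_0$ and tends to $0$ as $T\to\infty$, which proves (a). For (b), divide Lemma 1(b) by $2\omega(D)^2$, integrate, and use (2). $\square$

## 4 Sharpness analysis

### 4.1 An amplifying construction

We regard $\mathbb C$ as the Euclidean plane. Fix a smooth nondecreasing function $g:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[1,\infty)$.

**Lemma 2.** *There exist $c>0$, smooth functions $G_1,G_2:[0,100]\to[0,1]$ with $G_1-G_2=cg$, and a smooth convex function $\varphi:\mathbb C\times\mathbb C^2\to\mathbb R$ such that:*

(a) *$\|\nabla^2\varphi\|\le1$, and $\nabla^2\varphi$ is $1$-Lipschitz continuous;*

(b) *$\varphi(\sigma,\eta)$ depends only on $|\sigma|,|\eta^1|,|\eta^2|$, and $\varphi(0,\eta^1,\eta^2)=\varphi(0,\eta^2,\eta^1)$;*

(c) *$\varphi(\sigma,\eta)=\frac12\sum_{j=1}^2G_j(|\sigma|)|\eta^j|^2$ whenever $\|(\sigma,\eta)\|\le100$.*

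*Proof.* Start with $G_2(r)=(300^2-r^2)^{-1}$ and $G_1=G_2+cg$. For small $c$, both functions $\sigma\mapsto1/G_j(|\sigma|)$ are concave on $\{|\sigma|\le200\}$. Hence the expression in (c) is convex on the ball of radius $200$. Multiply it by a radial cutoff that equals $1$ on this ball and vanishes outside the ball of radius $250$.

Let $\zeta$ be a smooth function with $\zeta=0$ on $[0,100]$, $\zeta''>0$ on $(100,300)$ and $\zeta''=0$ on $[300,\infty)$. The function $\zeta(\|\cdot\|)$ is convex, with positive definite Hessian on the compact shell between the radii $200$ and $250$. Adding a large multiple of it therefore yields a convex function with bounded second and third derivatives. Finally, multiply this function, $G_1$, $G_2$ and $c$ by a small constant. $\square$

We also fix a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=\frac1{20}$ on $[\frac1{10},\infty)$, and set

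$$\psi(\sigma,y):=\chi\big(\sqrt{1+|\sigma|^2}-1-y\big),\qquad(\sigma,y)\in\mathbb C\times\mathbb R.$$

This function is convex and has bounded second and third derivatives. Moreover, $\nabla\psi(0,0)=0$, $|\nabla_\sigma\psi|\le\frac1{20}$ and $0\le-\partial_y\psi\le\frac1{20}$.

The next example consists of pairs of slowly rotating planes. A discrepancy within one pair makes the two planes of the next pair decay at different rates. The last discrepancy is stored in a coordinate that can only increase.

**Lemma 3.** *Let $\omega$ be a modulus, $N\ge1$ and $\delta_0,\dots,\delta_N>0$. In $\mathbb R^{8N+2}$ there exist a linear subspace $V$, a smooth monotone $\ell$-Lipschitz operator $B$ of class $\omega$ with $B0=0$, and points $x_0,\tilde x_0$ such that, for the normal cone operator $A=N_V$,*

$$\|x_0-\tilde x_0\|=\delta_0,\qquad\|x_0\|^2\le C\sum_{k=1}^N\frac{\delta_k^2}{\omega(\delta_{k-1})^2},\qquad\|\Pi(x_0)-\Pi(\tilde x_0)\|\ge\frac{\delta_N}{40}.$$

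*Proof.* **Step 1: the operators.** Write $x=(s_0,p,q,u)$, with $s_0,u\in\mathbb R$ and $p,q\in(\mathbb C^2)^N$. Let $V:=\{q=0\}$. Put $s_k:=p_k^1-p_k^2$ for $k\ge1$, and $\sigma_k:=s_k/\delta_k$ for $k\ge0$. Let $\Lambda$ multiply the $k$-th block by $2^{-k/2}$. Define

$$H(x):=\kappa\sum_{k=1}^N\omega(\delta_{k-1})\,\delta_{k-1}^2\,\varphi\Big(\sigma_{k-1},\frac{q_k}{\delta_{k-1}}\Big),\qquad\Psi(x):=2^{-N}\delta_N^2\,\psi\Big(\sigma_N,\frac u{\delta_N}\Big),$$

$$Bx:=(0,\,-\kappa q+\varepsilon\mathrm i\Lambda p,\,\kappa p,\,0)+\nabla H(x)+\varepsilon^2\nabla\Psi(x).$$

The parameter $\varepsilon>0$ will be chosen last. In this proof, constants in $O(\cdot)$ may depend on all the other data.

The operator $B$ is the sum of a skew operator and the gradient of a convex function, so it is monotone. Clearly $B0=0$. The linear map $x\mapsto(s_{k-1},q_k)_{k=1}^N$ has norm at most $\sqrt2$. Hence $\|\nabla^2H\|\le2\kappa$ and, with $r=\|x-y\|$,

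$$\|\nabla^2H(x)-\nabla^2H(y)\|\le2\kappa\max_k\omega(\delta_k)\min\{1,\sqrt2r/\delta_k\}\le2\sqrt2\,\kappa\,\omega(r).$$

Also $\min\{1,r\}\le\omega(r)/\omega(1)$, which controls the contribution of $\Psi$. Thus, for small $\varepsilon$, the operator $B$ is $\ell$-Lipschitz continuous and of class $\omega$.

The point $z$ is the projection of $x-Bx$ onto $V$, so (1) reads

$$(\dot s_0,\dot p,\dot u)=-(Bz)_{s_0,p,u},\qquad\dot q=-q+(Bx)_q-(Bz)_q.\tag{6}$$

In particular, $u$ is nondecreasing along every trajectory.

Put $m_k:=c\kappa^3\omega(\delta_{k-1})$ and $r_k:=30\delta_k/m_k$. Let $x_0$ have $p_k=(r_k,r_k)$ and all other coordinates zero. Let $\tilde x_0$ differ from it only by $s_0=\delta_0$. The first two assertions of the lemma then hold.

By Lemma 2(b), the subspace

$$\{s_0=\dots=s_N=0,\ \ q_k^1=q_k^2\ \forall k,\ \ u=0\}$$

is invariant under $B$ and under the projection onto $V$. Hence $u\equiv0$ on the trajectory of $x_0$. It remains to show that $u$ reaches $\delta_N/40$ on the trajectory of $\tilde x_0$.

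**Step 2: a reduced system.** Fix $s_0=\delta_0$. Let $\Gamma(p)$ be the diagonal operator with entries $\Gamma_k^j=\kappa\,\omega(\delta_{k-1})G_j(|\sigma_{k-1}|)\in[0,\kappa]$, and put

$$\theta(y):=1-\frac{\kappa^2}{1+\kappa^2-y}.$$

The only properties of $\theta$ used in this step are

$$\tfrac13\le\theta\le1,\qquad\tfrac12\kappa^2\le-\theta'\le2\kappa^2\qquad\text{on }[0,\kappa].\tag{7}$$

Consider, with the initial values of $\tilde x_0$, the system

$$\frac{dP}{d\tau}=-\Lambda^2\theta(\Gamma(P))P-\nabla_p\Psi(P,u),\qquad\frac{du}{d\tau}=-\partial_u\Psi(P,u).\tag{8}$$

The function $\Psi$ affects only $P_N$ and $u$, and $\Gamma$ does not depend on them. We first omit $\Psi$ and prove by induction that

$$0\le\sigma_k\le90\ \text{ on }[0,\infty),\qquad\sigma_k\ge1\ \text{ on }[2^k,2^{k+1}].\tag{9}$$

This holds for $\sigma_0\equiv1$. For $k\ge1$ we have $P_k^j=r_k\mathrm e^{-\alpha_j}$, where $\alpha_j=2^{-k}\int_0^\tau\theta(\Gamma_k^j)$. By (7),

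$$\tfrac12m_k2^{-k}\int_0^\tau g(\sigma_{k-1})\le\alpha_2-\alpha_1\le2m_k2^{-k}\tau.$$

With $y=2^{-k}\tau$ we obtain

$$0\le\sigma_k\le\frac{30}{m_k}(\alpha_2-\alpha_1)\mathrm e^{-\alpha_1}\le60\,y\,\mathrm e^{-y/3}\le90.$$

For $\tau\in[2^k,2^{k+1}]$ we have $\alpha_2\le2$, and the induction hypothesis gives $\alpha_2-\alpha_1\ge m_k/4$. Hence

$$\sigma_k\ge\frac{30}{m_k}(\alpha_2-\alpha_1)\mathrm e^{-\alpha_2}\ge\frac{30}{4\mathrm e^2}>1.$$

This proves (9).

Now restore $\Psi$. On $[0,2^{N+1}]$ it changes each $P_N^j$ by at most $\delta_N/10$, by variation of constants, and $0\le u\le\delta_N/10$. So on $[2^N,2^{N+1}]$ we have $|\sigma_N|\ge\frac45$, and the argument of $\chi$ exceeds $\frac1{10}$. Consequently, the solution of (8) satisfies

$$u(2^{N+1})\ge\delta_N/20.\tag{10}$$

**Step 3: comparison.** We use a standard separation of time scales. Along the trajectory of $\tilde x_0$, write

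$$p=\mathrm e^{-\mathrm i\varepsilon\Lambda t}P,\qquad q=\varepsilon\,\mathrm e^{-\mathrm i\varepsilon\Lambda t}Q,\qquad E:=Q-\kappa(1+\kappa^2-\Gamma(P))^{-1}\mathrm i\Lambda P.$$

We consider times $t\le2^{N+1}\varepsilon^{-2}$ for as long as the following two conditions hold:

- $\|E\|\le\|E(0)\|+1$;
- $(s_0,P,u)$ stays in a fixed small neighbourhood of the solution of (8), chosen so that $|\sigma_k|\le95$ for $k<N$.

Then $q=O(\varepsilon)$ and $x-z=O(\varepsilon)$, so Lemma 2(c) applies at both $x$ and $z$. It follows that $\nabla H(z)=0$, that $s_0$ is constant, and that

$$(\nabla H(x))_q=\Gamma(p)q,\qquad z_p=p+\kappa q-\varepsilon\mathrm i\Lambda p+O(\varepsilon^2).$$

Insert this into (6). Since $\Gamma$ and $\Psi$ are invariant under the rotations, we get

$$
\begin{aligned}
\dot P&=\varepsilon^2\big(-\Lambda^2P-\kappa\mathrm i\Lambda Q-\nabla_p\Psi(P,u)\big)+O(\varepsilon^3),\\
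\dot u&=-\varepsilon^2\partial_u\Psi(P,u)+O(\varepsilon^3),\\
\dot E&=-(1+\kappa^2-\Gamma(P))E+O(\varepsilon).
\end{aligned}\tag{11}
$$

The last equation gives $\|E(t)\|\le\|E(0)\|\mathrm e^{-3t/4}+O(\varepsilon)$. Moreover,

$$\Lambda^2P+\kappa\mathrm i\Lambda Q=\Lambda^2\theta(\Gamma(P))P+\kappa\mathrm i\Lambda E.$$

Thus, in the time $\tau=\varepsilon^2t$, the pair $(P,u)$ solves (8) up to an error whose norm has integral $O(\varepsilon)$. By Grönwall's inequality it stays within $O(\varepsilon)$ of the solution of (8). For small $\varepsilon$ the two conditions therefore persist up to $\tau=2^{N+1}$, and (10) gives $u\ge\delta_N/40$ at that time. $\square$

### 4.2 The optimal modulus for monotone inclusions

We can now show that (5) cannot be improved, apart from the constant.

**Theorem 2.** *Let $\omega$ be a modulus and $0<2\delta\le\delta'$. There exist a finite-dimensional problem, with $A$ the normal cone operator of a subspace, $B$ of class $\omega$ and $B0=0$, and points $x_0,\tilde x_0$ such that*

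$$\|x_0-\tilde x_0\|=\delta,\qquad\|\Pi(x_0)-\Pi(\tilde x_0)\|\ge\delta',\qquad\|x_0\|^2\le C\int_\delta^{\delta'}\frac{r\,dr}{\omega(r)^2}.$$

*Proof.* Apply Lemma 3 with $\delta_k=2^k\delta$ and the least $N$ such that $\delta_N\ge40\delta'$. Since $\omega(\delta_k)\le2\omega(\delta_{k-1})$,

$$\frac{\delta_k^2}{\omega(\delta_{k-1})^2}\le\frac{32}3\int_{\delta_{k-1}}^{\delta_k}\frac{r\,dr}{\omega(r)^2}.$$

Hence $\|x_0\|^2\le C\int_\delta^{80\delta'}r\,\omega(r)^{-2}dr$. As $\omega$ is nondecreasing, the integral over $[\delta',80\delta']$ is at most an absolute constant times the integral over $[\delta'/2,\delta']$. $\square$

**Corollary 1.** *Let $\mathcal H$ be separable and infinite-dimensional, and let $\omega$ be a modulus.*

(a) *The map $\Pi$ is uniformly continuous on bounded sets for all problems with $B$ of class $\omega$ if and only if $\int_0^1r\,\omega(r)^{-2}dr=+\infty$.*

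(b) *It is Lipschitz continuous on bounded sets for all these problems if and only if $\omega(r)=O(r)$ as $r\downarrow0$.*

*Proof.* Both sufficiency statements follow from (5).

For necessity, take the Hilbert direct sum of a sequence of problems from Theorem 2. Since $B0=0$ in each summand, the sum is well defined and each summand is invariant under the flow. The sum is monotone, $\ell$-Lipschitz continuous and of class $\omega$.

If the integral in (a) is finite, use $\delta=1/j$ and $\delta'=1$ for $j\ge2$. If $\omega(r)/r$ is unbounded, choose $\delta$ with $j\delta\le\omega(\delta)$ and use $\delta'=j\delta$. In both cases the initial points stay bounded, and the respective property fails. $\square$

**Remark 1.** For $\omega\equiv1$ no large dimension is needed to rule out a modulus common to all problems. Lemma 3 with $N=1$ gives, for every $\delta>0$, a problem in $\mathbb R^{10}$ with $\|x_0\|\le1$ in which an initial error $\delta$ moves the limit by at least $1/C$.

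### 4.3 The optimal modulus for convex minimization problems

Let now $A=\partial f$ and $B=\nabla h$. Here $f$ is proper, convex and lower semicontinuous, $h$ is convex with $\ell$-Lipschitz gradient, and $F:=f+h$ has a minimizer.

In view of Lemma 1(a), we need to estimate the tails of $\int\|b\|^2$. The next proof is in the spirit of the multiplier method of Zames and Falb [14].

**Lemma 4.** *For every $t_0\ge0$, we have $\int_{t_0}^\infty\|b\|^2dt\le C\|e(t_0)\|^2$.*

*Proof.* We may take $t_0=0$. Denote by $(\cdot,\cdot)$ and $|\cdot|$ the inner product and norm of $L^2(0,\infty;\mathcal H)$, which contains $b$ and $v$ by (2). Put

$$\epsilon:=\|e(0)\|,\qquad E:=\epsilon(|b|+\epsilon),\qquad\nu:=1/\ell-1.$$

By the Baillon–Haddad theorem, $\langle b,e\rangle\ge\|b\|^2/\ell$. Hence

$$\nu|b|^2\le(b,v).\tag{12}$$

Cyclic monotonicity of $\nabla h$ at the points $x(t),z(s),z(t)$, followed by monotonicity of $\partial f$, gives

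$$
\begin{aligned}
\langle b(t),z(s)-x(t)\rangle&\le\langle\nabla h(z(t))-\nabla h(z(s)),z(t)-z(s)\rangle\\
&\le\langle v(t)-v(s),z(t)-z(s)\rangle.
\end{aligned}\tag{13}
$$

Let $\tau\in[\tau_0,\tau_1]$, where $\tau_0:=1+3/\nu$ and $\tau_1:=\tau_0\mathrm e^{2/\nu}$. In this proof, constants in $O(\cdot)$ depend only on $\ell$. For a continuous function $y$ define

$$\mathcal Py(t):=\frac1\tau\int_0^t\mathrm e^{-(t-s)/\tau}y(s)\,ds,\qquad\mathcal Q:=\mathrm{Id}-\mathcal P,\qquad\bar y(t):=\mathrm e^{-t/\tau}y(0)+\mathcal Py(t).$$

Then $\bar y(t)$ is the mean of $y$ under a probability measure on $[0,t]$, and $\tau\dot{\bar y}=y-\bar y$. The operators $\mathcal P$ and $\mathcal Q$ have norm at most $1$ on $L^2$. Furthermore,

$$\bar x-x=\tau\mathcal Pv,\qquad|\bar v-\mathcal Pv|+|\bar b-\mathcal Pb|=O(\epsilon).$$

The covariance $k:=\overline{\langle v,z\rangle}-\langle\bar v,\bar z\rangle$ is nonnegative by monotonicity. It satisfies $k(0)=0$ and $\tau\dot k=\langle v-\bar v,z-\bar z\rangle-k$. Thus

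$$0\le\int_0^\infty k\,dt\le J:=(v-\bar v,z-\bar z).$$

The mean over $s$ of the last expression in (13) is $\langle v-\bar v,z-\bar z\rangle+k$. Therefore

$$(b,\bar z-x)\le2J.\tag{14}$$

Since $z=x-v-b$ and $(v-\bar v,\bar v)=-\frac\tau2\|v(0)\|^2$, we have

$$0\le J=-|v-\bar v|^2-(v-\bar v,b-\bar b)+O(\epsilon^2+\epsilon|v-\bar v|).$$

This implies first that $|v-\bar v|=O(|b|+\epsilon)$, and then that

$$0\le J=-|\mathcal Qv|^2-(\mathcal Qv,\mathcal Qb)+O(E)\le\tfrac14|b|^2+O(E).\tag{15}$$

In $L^2$ we have $\bar z-x=(\tau-1)\mathcal Pv-\mathcal Pb+O(\epsilon)$. So (14) and (15) give $(\tau-1)(b,\mathcal Pv)\le\frac32|b|^2+O(E)$, whence

$$(b,\mathcal Pv)\le\tfrac\nu2|b|^2+O(E).$$

Insert this and the first inequality in (15) into the identity $(b,v)=(b,\mathcal Pv)+(\mathcal Qb,\mathcal Qv)+(\mathcal Pb,\mathcal Qv)$. By (12),

$$\tfrac\nu2|b|^2\le(\mathcal Pb,\mathcal Qv)-|\mathcal Qv|^2+O(E).\tag{16}$$

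Extend $b$ and $v$ by zero to negative times and take unitary Fourier transforms. The symbol of $\mathcal P$ is $(1+\mathrm i\xi\tau)^{-1}$, so

$$(\mathcal Pb,\mathcal Qv)-|\mathcal Qv|^2\le\int_{\mathbb R}\frac{|\xi|\tau\|\hat b\|\|\hat v\|-\xi^2\tau^2\|\hat v\|^2}{1+\xi^2\tau^2}\,d\xi.$$

We now integrate (16) over $[\tau_0,\tau_1]$ with respect to $d\tau/\tau$. For fixed $\xi$, the substitution $\vartheta=\arctan(|\xi|\tau)$ turns the integral in $\tau$ into

$$\int\big(\|\hat b\|\|\hat v\|-\tan\vartheta\,\|\hat v\|^2\big)d\vartheta\le\int_0^\infty\big(\|\hat b\|\|\hat v\|-\vartheta\|\hat v\|^2\big)_+d\vartheta\le\tfrac12\|\hat b\|^2.$$

As $\log(\tau_1/\tau_0)=2/\nu$, we obtain $|b|^2\le\frac12|b|^2+O(E)$. Hence $|b|=O(\epsilon)$. $\square$

**Lemma 5.** *If $\operatorname{dist}(x_0,\operatorname{argmin}F)\le R$, then $\int_T^\infty\|b\|^2dt\le CR^2/T^2$ for every $T>0$.*

*Proof.* Let $F_\lambda$ be the Moreau envelope of $F$ with $\lambda:=1/(1-\ell)$. Put $w:=\nabla F_\lambda(x)$ and $\mathcal E:=F_\lambda(x)-\min F$.

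Since $w\in\partial F(x-\lambda w)$ and $v\in\partial F(x-e)$, we have $\langle v-w,\lambda w-e\rangle\ge0$. Also $\langle v,e\rangle\ge\|e\|^2/\lambda$. Hence

$$-\dot{\mathcal E}=\langle v,w\rangle\ge\|w\|^2+\frac{\|e\|^2}{\lambda^2}-\frac{\langle w,e\rangle}\lambda\ge\frac{\|w\|^2}2+\frac{\|e\|^2}{2\lambda^2}.$$

By convexity $\mathcal E\le R\|w\|$, and so $\mathcal E(t)\le2R^2/t$. It follows that $\int_{T/2}^T\|e\|^2dt\le8\lambda^2R^2/T$. Thus $\|e(t_0)\|\le4\lambda R/T$ for some $t_0\le T$, and Lemma 4 applies. $\square$

For the lower bound we use a four-dimensional problem, called a *cell*, whose limit records a curvature parameter $G\in[0,\kappa]$. In the variables $(w,u,a,q)$, and with $\iota$ denoting an indicator function, let

$$
\begin{aligned}
f_0&:=(u-w-a)_++w-u+M(w+M+1)_++\iota_{\{0\}}(q),\\
h_G&:=\tfrac\kappa2(a+q)^2+\tfrac G2q^2.
\end{aligned}
$$

We write $\xi:=z_u-z_w-z_a$.

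**Lemma 6.** *There is a constant $C_1$ such that, for all sufficiently large $M$ and all $G\in[0,\kappa]$, the system (1) for $(f_0,h_G)$ has a solution $X^G$ on $\mathbb R$ that converges as $t\to+\infty$ and has the following properties.*

(a) *For $t\le0$, it equals $(M+2-(M+1)t,\ t,\ 0,\ 0)$.*

(b) *The coordinate $u$ is nondecreasing. For $t\ge1$, it equals a constant $U_G\in(0,1)$, and $\xi\ge1$.*

(c) *We have $z_u\le U_G+1$ for all $t$, and $z_u\le U_G$ for $|t|\ge1$.*

(d) *We have $\sum_{i\in\mathbb Z}q(t-i)^2\le C_1^2$ for all $t$.*

*Moreover, for fixed $G<G'$ and all sufficiently large $M$, we have $U_G<U_{G'}$.*

*Proof.* Put $y:=(a,q)$, $d:=(1-\kappa,-\kappa)$ and

$$K_G:=\begin{pmatrix}\kappa(1-\kappa)&-\kappa^2\\-\kappa^2&1-\kappa-\kappa^2-G\end{pmatrix}.$$

Use multipliers $\mu\in\partial(\cdot)_+(\xi)$ and $\lambda\in M\partial(\cdot)_+(z_w+M+1)$. Then (1) becomes

$$z=\big(w-1+\mu-\lambda,\ \ u+1-\mu,\ \ \langle d,y\rangle+\mu,\ \ 0\big),$$

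$$\dot w=\mu-1-\lambda,\qquad\dot u=1-\mu,\qquad\dot y=\mu d-K_Gy.$$

The curve in (a) solves this system with $\mu=0$, $\lambda=M$ and $\xi=(M+2)t$. Continue it to $t>0$.

By diagonal dominance, $K_G$ is positive definite uniformly in $G$. Hence $\|y\|,\|\dot y\|\le C_0$, independently of $M$. As long as $\lambda=M$, we have

$$\mu=\min\{1,Y_+/3\},\qquad\text{where}\quad Y:=\xi+3\mu=(M+2)t-2\int_0^t\mu\,ds-\langle d,y\rangle.$$

Here $\dot Y\ge M-C_0$. On $[0,1]$ these formulas give $z_w\ge-M$, which is consistent with $\lambda=M$. Let $M\ge C_0+4$. Then $\mu$ reaches $1$ by the time $3/(M-C_0)<1$ and stays there, and $\xi(1)\ge1$.

For $t\ge1$ the solution is given by $\mu=1$ and $z_w=\max\{w-M,-M-1\}$. Indeed, $\xi=Y-3$ increases while $z_w>-M-1$, and afterwards $\xi\ge M-C_0\ge1$.

Thus $w\to-M-1$. Also $y\to K_G^{-1}d=(1/\kappa,0)$, at an exponential rate that depends only on $\ell$. This proves convergence and (b)–(d), with $U_G=\int_0^\infty(1-\mu)\,dt$.

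Finally, until $\mu$ reaches $1$ we have $\mu=(M+2)m_G$, where $m_G$ is independent of $M$ and solves

$$3m_G(t)=t-\int_0^tk_G(t-s)m_G(s)\,ds,\qquad k_G(t):=2+\langle d,\mathrm e^{-tK_G}d\rangle.$$

We have $m_G(t)=t/3+O(t^2)$ and $k_{G'}(t)-k_G(t)=\kappa^2(G'-G)t+O(t^2)$. Therefore

$$m_{G'}(t)-m_G(t)=-\tfrac1{54}\kappa^2(G'-G)t^3+O(t^4).$$

So $m_{G'}<m_G$ on some interval $(0,t_1]$ independent of $M$. For large $M$, both multipliers reach $1$ before $t_1$. Hence $U_G<U_{G'}$. $\square$

**Theorem 3.** *There is a constant $C$ such that the following statements hold whenever $0<3\delta\le R$.*

(a) *If $\operatorname{dist}(x_0,\operatorname{argmin}F)\le R$ and $\|x_0-\tilde x_0\|\le\delta$, then*

$$\|\Pi(x_0)-\Pi(\tilde x_0)\|\le\sup_{t\ge0}\|x(t)-\tilde x(t)\|\le\frac{CR}{\log(R/\delta)}.$$

(b) *There exist a finite-dimensional problem with polyhedral $f$ and points $x_0,\tilde x_0$ satisfying the assumptions of* (a) *such that*

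$$\|\Pi(x_0)-\Pi(\tilde x_0)\|\ge\frac R{C\log(R/\delta)}.$$

*Proof.* (a) Let $T:=\frac15\log(R/\delta)$. On $[0,T]$ we have

$$D\le\delta\,\mathrm e^{\sqrt6T}\le\sqrt{R\delta}\le R/\log(R/\delta).$$

After time $T$, Lemma 1(a) and Lemma 5, applied to both trajectories, show that $D^2$ increases by at most $CR^2/T^2$.

(b) **Step 1: the problem.** Put $S:=2+\max\{C_1,2/\kappa\}$ and $G_j:=1/(S-j)$ for $j\in\{0,1\}$. Fix $M$ so that Lemma 6 applies and $c:=U_{G_1}-U_{G_0}\in(0,1)$. Then fix an integer $n$ with $c\sqrt n\ge2$. All these numbers depend only on $\ell$.

On the set $\{(\sigma,\eta)\in\mathbb R\times\mathbb R^n:\sigma\le2,\ \|\eta\|\le C_1\}$ consider

$$\phi(\sigma,\eta):=\frac{\|\eta\|^2}{2(S-\sigma)}.$$

Its gradient is $(\frac12\|\zeta\|^2,\zeta)$, where $\zeta:=\eta/(S-\sigma)$ has norm at most $1$. The left-hand side of (3) equals $\frac{S-\sigma}2\|\zeta-\zeta'\|^2$, and the right-hand side is at most $\frac1\kappa\|\zeta-\zeta'\|^2$. So $\phi$ extends to a convex function with $\kappa$-Lipschitz gradient.

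Take one real variable $s$, and cells $X_{k,i}=(w_{k,i},u_{k,i},a_{k,i},q_{k,i})$ for $1\le k\le N$ and $1\le i\le n$. Put $q_k:=(q_{k,i})_i$ and

$$\rho_k:=\delta(c\sqrt n)^{k-1},\qquad\sigma_1:=\frac s\delta,\qquad\sigma_{k+1}:=\frac1{cn}\sum_i\Big(\frac{u_{k,i}}{\rho_k}-U_{G_0}\Big).$$

Define

$$f:=\sum_{k,i}\rho_k^2f_0\Big(\frac{X_{k,i}}{\rho_k}\Big),\qquad h:=\frac\kappa2\sum_{k,i}(a_{k,i}+q_{k,i})^2+\sum_k\rho_k^2\,\phi\Big(\sigma_k,\frac{q_k}{\rho_k}\Big).$$

The affine functions $\rho_k\sigma_k$ and $q_{k,i}$ have orthonormal gradients. Hence $\nabla h$ is $3\kappa$-Lipschitz continuous, and $3\kappa\le\ell$.

**Step 2: two explicit trajectories.** Let $t_{k,i}:=(k-1)n+i$. We claim that, for $j\in\{0,1\}$, the curve

$$s=j\delta,\qquad X_{k,i}(t)=\rho_kX^{G_j}(t-t_{k,i})$$

solves (1).

By Lemma 6 we always have $\sigma_k\le j$ and $\|q_k/\rho_k\|\le C_1$. Moreover, $q_k=0$ for $t\le t_{k,1}$, and $\sigma_k=j$ for $t\ge t_{k,1}$. Hence $\nabla h(x(t))$ is the gradient for uncoupled cells with parameter $G_j$, plus a nonnegative vector $r(t)$ supported on $s$ and the $u_{k,i}$. The entry of $r(t)$ at $u_{k,i}$ is at most

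$$\frac{\rho_{k+1}^2}{2cn\rho_k}\le\frac{\rho_k}2,$$

and it vanishes unless $t\ge t_{k,i}+1$.

Form a vector from $s$ and the rescaled points $z$ of the uncoupled cells, and subtract $r(t)$. Call the result $z(t)$. Because $\xi\ge1$ in every cell affected, the subtraction does not change the subgradients of $f$. Thus $z(t)=\operatorname{Prox}_f\big(x(t)-\nabla h(x(t))\big)$.

At $z(t)$ we have $q_k=0$. By Lemma 6(c), also $\sigma_k\le j+2/(cn)\le2$ there, since at most two indices $i$ satisfy $|t-t_{k-1,i}|<1$. So the terms involving $\phi$ do not contribute to $\nabla h(z(t))$. The vector $r(t)$ cancels in $z-x+\nabla h(x)-\nabla h(z)$, and the claim follows.

**Step 3: conclusion.** The two initial points differ only in $s$, so their distance is $\delta$. Both trajectories converge. Their limits are equilibria of (1), hence minimizers of $F$. The limits differ by $c\rho_N$ in each coordinate $u_{N,i}$, so their distance is at least $\rho_N$.

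By Lemma 6(a), each cell starts within $C\rho_k(1+Nn)$ of its limit. Since $\rho_{k+1}\ge2\rho_k$, we get $\operatorname{dist}(x_0,\operatorname{argmin}F)\le C_2N\rho_N$ for some $C_2\ge1$.

Choose the largest $N$ with $C_2N\rho_N\le R$. Then $N\le C\log(R/\delta)$, and maximality gives

$$\rho_N\ge\frac R{C_2(N+1)c\sqrt n}.$$

If no such $N\ge1$ exists, then $\delta>R/C_2$, and $f=h=0$ is the required example. $\square$

**Remark 2.** Theorems 1 and 2 and Corollary 1 also hold for Tseng's algorithm $x_{n+1}=x_n-v_n$, with a different constant in (5).

For the upper bound, monotonicity and (4) give

$$D_{n+1}^2\le D_n^2-\|\Delta e_n\|^2+\|\Delta b_n\|^2\le D_n^2+\frac{4\ell^2}{1-\ell^2}\,\omega(D_n)^2\|e_n\|^2.$$

Moreover, $\sum_n\|e_n\|^2\le R^2/(1-\ell^2)$ by [11]. Since $\omega$ is nondecreasing,

$$\int_{D_n}^{D_{n+1}}\frac{r\,dr}{\omega(r)^2}\le\frac{D_{n+1}^2-D_n^2}{2\omega(D_n)^2}.$$

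Summation yields (5) with right-hand side $2\ell^2R^2/(1-\ell^2)^2$. Continuity follows as before, because the iteration map is Lipschitz continuous.

For the lower bound, use the operators of Lemma 3. The derivatives in (6) become increments, so $u$ is still nondecreasing and the same subspace is invariant. Since

$$\mathrm e^{\mathrm i\varepsilon\Lambda}(1-\mathrm i\varepsilon\Lambda)=1+\tfrac12\varepsilon^2\Lambda^2+O(\varepsilon^3),$$

the first equation in (11) gains the term $\frac12\varepsilon^2\Lambda^2P$. The third becomes $E_{n+1}=(\Gamma-\kappa^2)E_n+O(\varepsilon)$, where $\|\Gamma-\kappa^2\|\le\frac14$. Thus $(P_n,u_n)$ is an Euler scheme with step $\varepsilon^2$ and total error $O(\varepsilon)$ for (8), with $\theta$ replaced by $\theta-\frac12$. As $\theta\ge\frac{11}{12}$ on $[0,\kappa]$, this function still satisfies (7). Step 2 therefore applies unchanged, and the discrete Grönwall inequality completes the proof.

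We do not claim a discrete version of Theorem 3. All our lower bounds use a nonzero operator $A$, so the optimal modulus for $A=0$ is not determined here.

## References

[1] B. Abbas, H. Attouch, *Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator*, Optimization 64 (2015).

[2] A. Attia, T. Koren, *Algorithmic instabilities of accelerated gradient descent*, arXiv:2102.02167.

[3] D. Azagra, E. Le Gruyer, C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. 274 (2018).

[4] S. Banert, R. I. Boţ, *A forward-backward-forward differential equation and its asymptotic properties*, arXiv:1503.07728.

[5] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

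[6] R. I. Boţ, E. R. Csetnek, *A dynamical system associated with the fixed points set of a nonexpansive operator*, J. Dynam. Differential Equations 29 (2017).

[7] R. I. Boţ, E. R. Csetnek, P. T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, arXiv:1808.08084.

[8] R. I. Boţ, S.-M. Grad, D. Meier, M. Staudigl, *Inducing strong convergence of trajectories in dynamical systems associated to monotone inclusions with composite structure*, arXiv:1911.04758.

[9] M. G. Crandall, A. Pazy, *Semi-groups of nonlinear contractions and dissipative sets*, J. Funct. Anal. 3 (1969).

[10] E. Gorbunov, N. Loizou, G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, AISTATS 2022, arXiv:2110.04261.

[11] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. 38 (2000).

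[12] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, T. Koren, *Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity*, arXiv:2606.11431.

[13] S. Watanabe, T. Yamada, *On the uniqueness of solutions of stochastic differential equations II*, J. Math. Kyoto Univ. 11 (1971).

[14] G. Zames, P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control 6 (1968).

[15] L. Zhang, J. Yang, A. Karbasi, N. He, *Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization*, arXiv:2310.17759.
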